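# The price of distribution shift in kernel-based policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the value function of a $\gamma$-discounted Markov reward process over a ball in a reproducing kernel Hilbert space, when the states are not sampled from the stationary distribution. The density ratio between the two distributions is unknown and varies by at most a factor $B$. The transition kernel is otherwise arbitrary. We show that the shift acts through a single explicit exponent $p=p(\gamma,B)$, and we determine its exact effect on the exponent of the minimax rate. For kernels with bounded eigenfunctions and eigenvalues $j^{-2\alpha}$, the on-policy exponent $2\alpha/(2\alpha+1)$ is attainable whenever $p\le 4$. For $p>4$, the worst-case exponent over such kernels is $2\alpha/(2\alpha+p/2-1)$. For Sobolev kernels with the same eigenvalue decay, the transition occurs at $p=4\alpha+2$, and the exponent beyond it is that of regression in $L^p$ loss. Thus a bounded shift, which costs only a constant in regression, can cost a power of the sample size in policy evaluation, and the kernel spectrum no longer determines the rate. For long horizons, the transition takes place when $\log B$ is of order $\sqrt{1-\gamma}$.

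## 1 Introduction

Policy evaluation is the problem of estimating the value function of a Markov reward process (MRP) from observed transitions. Duan, Wang and Wainwright [6] studied it over a reproducing kernel Hilbert space (RKHS), with states drawn from the stationary distribution. They showed that the kernel least-squares temporal difference (LSTD) estimate attains the rate of kernel regression, with the noise level multiplied by the effective horizon. Their result needs no smoothness of the transition operator. They left open its extension to off-policy data, for which the sampling distribution is not stationary.

There are good reasons to expect such an extension when the two distributions have a bounded density ratio. In kernel regression, a bounded ratio changes the minimax risk only by a constant factor, even when the ratio is unknown [10]. The Bellman equation remains well-posed in $L^2$. Moreover, if the ratio were known, rejection sampling would produce on-policy data while retaining a constant fraction of the sample.

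We show that this expectation is correct up to an explicit threshold and false beyond it. We also find the rates that hold beyond the threshold.

### 1.1 Related work and our contributions

**Related work.** The analysis in [6], like the classical analysis of temporal difference learning [17], rests on the non-expansiveness of the transition operator in the stationary $L^2$ norm. Duan and Wainwright [5] extend it to trajectories and multi-step methods. Off-policy, non-expansiveness fails, and the LSTD fixed point can be arbitrarily inaccurate [9, 17].

Off-policy guarantees therefore use additional structure. Bounds for linear estimators depend on the conditioning of the LSTD system [1, 14]. Chen and Qi [3] obtain regression rates for smooth value functions, assuming a bounded transition density and further regularity conditions. Xie and Jiang [22] need only realizability of the function class, but also bound the individual transition densities. Van der Laan and Kallus [20] restore contraction by reweighting, which requires an estimate of the density ratio. We make none of these assumptions.

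On the negative side, errors can be amplified geometrically along the chain [2, 21]. Foster et al. [7] show that coverage and realizability do not suffice for general function classes. Jia et al. [8] explain this phenomenon through state aggregation. Our lower bounds borrow from the last two papers the device of hiding randomly labelled states inside an aggregated chain. Those results establish hardness, but do not locate a threshold in the size of the shift or give non-parametric rates.

**Our contributions.** We define a shift exponent $p(\gamma,B)$ through a reverse Hölder constant. For eigenvalues of order $j^{-2\alpha}$, we prove that the minimax mean-squared error is $n^{-e+o(1)}$, with $e$ as follows.

| Kernel | $e=\frac{2\alpha}{2\alpha+1}$ if and only if | Value of $e$ otherwise |
|---|---|---|
| Worst case with bounded eigenfunctions | $p\le4$ | $\frac{2\alpha}{2\alpha+p/2-1}$ |
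| Sobolev | $p\le4\alpha+2$ | $1-\frac1{2\alpha}+\frac1{\alpha p}$ |

Theorem 1 applies to every kernel with bounded eigenfunctions. It extends the critical inequality of [6] by raising the kernel complexity to a power determined by the shift. Theorem 2 gives a better bound for Sobolev kernels, together with a sup-norm guarantee. Theorem 3 shows that no estimator improves on either exponent.

The lower bounds also apply under the usual one-sided coverage condition. Even when the stationary distribution is at most $1.01$ times the sampling distribution, no polynomial rate holds for all kernels with a given polynomial eigenvalue decay.

### 1.2 Paper organization and notation

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 proves them. Section 5 discusses limitations. The appendices contain the proofs of the technical lemmas.

**Notation.** We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and $\mathbb P_n$ and $\mathbb P$ for empirical and population averages. We set $u_+=\max\{u,0\}$ and $r'=r/(r-1)$. The unit torus is $\mathbb T^d$. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is specified in each theorem.

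## 2 Background and problem set-up

### 2.1 Problem formulation

Fix $\gamma\in[1/2,1)$ and let $H=(1-\gamma)^{-1}$. We observe $n$ independent copies of $(X,Y,X')$. The state $X$ has a known distribution $\nu$, the variable $Y$ is the reward, and $X'\sim P(\cdot\mid X)$ for an unknown transition kernel $P$. The value function $V^*$ is the unique bounded solution of
$$V^*(x)=\mathbb E[Y+\gamma V^*(X')\mid X=x].$$
Off-policy evaluation of action values fits this model, with $X$ a state-action pair and the next action drawn from the target policy.

Let $\mathbb H$ be an RKHS with a bounded kernel, and let $\xi=Y+\gamma V^*(X')-V^*(X)$ be the Bellman residual. For known constants $R$ and $0<\sigma\le b$, we assume that
$$\|V^*\|_{\mathbb H}\le R, \tag{1}$$
$$\mathbb E[\xi^2\mid X]\le\sigma^2\quad\text{and}\quad|\xi|\le b. \tag{2}$$
Our only assumption on the dynamics is that $P$ has a stationary distribution $\mu\ll\nu$ with
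$$\sup_x\frac{d\mu}{d\nu}(x)\le B\,\inf_x\frac{d\mu}{d\nu}(x). \tag{3}$$
The distribution $\mu$ is unknown, and $B=1$ is the on-policy case.

The minimax risk is
$$\mathfrak R_n=\inf_{\widehat V}\ \sup\ \mathbb E\|\widehat V-V^*\|_\nu^2,$$
where the supremum is over all MRPs satisfying (1)–(3). Measuring the error in $L^2(\mu)$ changes the risk by at most a factor $B$.

### 2.2 The shift exponent

For $r\ge2$, define
$$\varrho_r(B)=\sup\Big\{\frac{(\mathbb EW^{r'})^{1/r'}}{\mathbb EW}\ :\ W\text{ is a random variable with values in }[1,B]\Big\}. \tag{4}$$
This is the classical sharp constant for a ratio of power means [15]. In particular, $\varrho_2(B)=(B+1)/(2\sqrt B)$ is the constant in the Kantorovich inequality.

By convexity, the supremum is attained by a variable with values in $\{1,B\}$. Consequently, $\varrho_r(B)$ is strictly decreasing in $r$ when $B>1$. We also have
$$\tfrac12B^{1/r}\le\varrho_r(B)\le B^{1/r}. \tag{5}$$
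The lower bound follows by giving the value $B$ probability $1/B$, and the upper bound from $W^{r'}\le B^{r'-1}W$.

We define the *shift exponent* and the *shifted horizon* by
$$p=\inf\{r\ge2:\gamma\varrho_r(B)<1\},\qquad H_r=\frac1{1-\gamma\varrho_r(B)}.$$
Thus $\gamma\varrho_r(B)<1$ for $r>p$, whereas $\gamma\varrho_r(B)>1$ for $2\le r<p$. When $B=1$, we have $H_r=H$ for every $r$.

For fixed $r$, a Taylor expansion in (4) gives
$$\varrho_r(B)=1+\frac{\log^2B}{8(r-1)}+O(\log^3B)\qquad\text{as }B\to1.$$
For long horizons, the boundary $p=r$ is therefore located at $\log B\sim\sqrt{8(r-1)/H}$.

### 2.3 Thresholded temporal differences

Write $\Delta_V=V(X)-Y-\gamma V(X')$. Kernel LSTD tests this residual against functions in $\mathbb H$. We test it against thresholded functions, with a tolerance that shrinks with the support of the test function. The procedure belongs to the family of moment-based estimators (e.g., [19]).

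An *instrument ball with envelope $M$* is a class
$$\mathcal G=\{x\mapsto\langle\theta,\Phi(x)\rangle:\|\theta\|\le1\},$$
where $\Phi$ takes values in a separable Hilbert space and $\sup_x\|\Phi(x)\|\le M$. Fix a family of at most $n$ such balls. Let $\omega_n=c_0(\log n)^{3/2}/\sqrt n$, where $c_0$ is the universal constant in Lemma 2 below.

The estimate $\widehat V$ is any function $V$ with $\|V\|_{\mathbb H}\le R$ such that
$$\big|\mathbb P_n[u(X)\Delta_V]\big|\le\omega_nM\Big\{\mathbb P_n\big[\Delta_V^2\mathbf 1\{u(X)>0\}\big]+\sigma^2\nu(u>0)\Big\}^{1/2} \tag{6}$$
for every ball $(\mathcal G,M)$ in the family and every $u=(g-y)_+$ with $g\in\mathcal G$ and $y\ge0$. If no such function exists, we set $\widehat V=0$. The density ratio is never estimated.

## 3 Main results

For the upper bounds, we assume throughout that $n\ge3$ and $n\ge3(b/\sigma)^2\log n$.

### 3.1 Non-asymptotic upper bounds

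#### 3.1.1 A critical inequality under distribution shift

Suppose that the kernel has the expansion $\sum_j\lambda_j\phi_j(x)\phi_j(z)$, where the $\phi_j$ are orthonormal in $L^2(\nu)$ and $\sup_j\|\phi_j\|_\infty\le\kappa$. As in [6], define the kernel complexity
$$\mathcal C(\delta)=\Big(\sum_j\min\{\lambda_j/\delta^2,1\}\Big)^{1/2}.$$
Given $\delta>0$, we use the single instrument ball
$$\mathcal G=\Big\{\sum_jg_j\phi_j:\ \sum_j\frac{g_j^2}{\min\{\delta^2,4\lambda_j\}}\le2R^2\Big\},\qquad M=3\kappa R\delta\,\mathcal C(\delta). \tag{7}$$
The envelope bound follows from the Cauchy–Schwarz inequality.

**Theorem 1 (General kernels).** *Let $r\ge4$ satisfy $\gamma\varrho_r(B)<1$. There is a constant $c\ge1$, depending only on $r$, with the following property. Suppose that $\delta$ satisfies*
$$\big(\kappa\,\mathcal C(\delta)\big)^{r/2-1}\le\frac{\sqrt n\,R}{c\,\sigma H_r(\log n)^{5/2}}\;\delta \tag{8}$$
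*and that $M\le\sigma^2/b$. Then $\|\widehat V-V^*\|_\nu\le R\delta$ with probability at least $1-7/n$.*

For $r=4$, inequality (8) has the form of the on-policy critical inequality of [6], up to a logarithmic factor and with $H_4$ in place of $H$. Moreover, $H_4\le2H$ when $\log B$ is at most a small constant times $H^{-1/2}$. In that range, the on-policy dependence on the horizon is preserved as well.

#### 3.1.2 Sobolev kernels

Now let $\mathbb H=H^s(\mathbb T^d)$ with $\alpha=s/d>1/2$, so that $\lambda_j\asymp j^{-2\alpha}$. Assume that $\nu$ has a density with values in $[1/a_0,a_0]$.

Write $|g|_{s,Q}$ for the Sobolev–Slobodeckij seminorm of order $s$ on a cube $Q$. For each $\eta\in\{2^{-j}:0\le j<n\}$, we use the ball of piecewise smooth functions
$$\mathcal G_\eta=\Big\{g:\ \sum_Q\big(\eta^{-2s}\|g\|^2_{L^2(Q)}+|g|_{s,Q}^2\big)\le c_2R^2\Big\}, \tag{9}$$
where the sum is over the dyadic cubes of side $\eta$. The constant $c_2$ depends only on $(s,d)$ and is fixed in the proof. By the Sobolev embedding, this ball has an envelope $M\asymp R\eta^{s-d/2}$. The resulting estimator does not depend on $B$.

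**Theorem 2 (Sobolev kernels).** *Let $r\ge4\alpha+2$ satisfy $\gamma\varrho_r(B)<1$, and set*
$$\tau=\frac{\sigma H_r(\log n)^{5/2}}{R\sqrt n}.$$
*There is a constant $c\ge1$, depending only on $(r,s,d,a_0)$, with the following property. If $cR\tau^{1-1/(2\alpha)}<\sigma^2/b$, then with probability at least $1-7/n$,*
$$\|\widehat V-V^*\|_{L^r(\nu)}\le cR\,\tau^{1-\frac1{2\alpha}+\frac1{\alpha r}}\qquad\text{and}\qquad\|\widehat V-V^*\|_\infty\le cR\,\tau^{1-\frac1{2\alpha}}.$$

At $r=4\alpha+2$, the first exponent equals $2\alpha/(2\alpha+1)$.

### 3.2 Minimax lower bounds

**Theorem 3 (Minimax lower bounds).** *Fix $(\gamma,B,R,\sigma,b)$, and let $2<r<p$. The following bounds hold for uniform $\nu$, with constants $c>0$ that do not depend on $n$ or $D$.*

*(a) For $\mathbb H=H^s(\mathbb T^d)$ with $\alpha=s/d>1/2$, and all large $n$,*
$$\mathfrak R_n\ge c\,n^{-(1-\frac1{2\alpha}+\frac1{\alpha r})}.$$
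*The same bound holds for the mean-squared error in estimating the scalar $\int V^*d\nu$.*

*(b) For every $\alpha>1/2$, there is a kernel on $\mathbb T^2$ with $\lambda_j=j^{-2\alpha}$ and $\kappa=3$ such that, for all large $n$,*
$$\mathfrak R_n\ge c\,n^{-\frac{2\alpha}{2\alpha+r/2-1}}.$$

*(c) For every large $D$, there is a kernel of rank $D$ with unit eigenvalues and $\kappa=3$ such that $\mathfrak R_n\ge cD^{r/2-1}/n$ whenever $n\ge D^{r/2}$.*

*Moreover, for any $\iota>0$, these statements remain true if we also require $d\mu/d\nu\le1+\iota$.*

### 3.3 Some consequences

**Corollary 1 (Exact exponents).** *Fix all parameters other than $n$.*

*(a) Every kernel with bounded eigenfunctions and $\lambda_j\asymp j^{-2\alpha}$, $\alpha>1/2$, satisfies $\mathfrak R_n\le n^{-e+o(1)}$ with*
$$e=\frac{2\alpha}{2\alpha+\max\{1,\,p/2-1\}}.$$
*No larger exponent is valid for all such kernels.*

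*(b) For $H^s(\mathbb T^d)$ and uniform $\nu$, we have $\mathfrak R_n=n^{-e+o(1)}$ with*
$$e=1-\frac1{2\alpha}+\frac1{\alpha\max\{p,\,4\alpha+2\}}.$$

*Proof.* For the upper bound in (a), use $\mathcal C(\delta)\lesssim\delta^{-1/(2\alpha)}$ in Theorem 1, and let $r$ decrease to $\max\{p,4\}$. For (b), let $r$ decrease to $\max\{p,4\alpha+2\}$ in Theorem 2. The side conditions hold for large $n$ because $\alpha>1/2$. The failure events contribute $O(1/n)$ to the risk.

Above the thresholds, the lower bounds follow from Theorem 3 by letting $r$ increase to $p$.

At or below the thresholds, take $X'=X$, and let $Y=\pm\sigma/2$ have conditional mean $V^*(X)/H$. This is a regression problem with noise level of order $\sigma H$. Apply Assouad's lemma [18] to the functions $\varepsilon D^{-1/2}\sum_{j\le D}\pm\phi_j$, with $\varepsilon\asymp RD^{-\alpha}$ and $n\varepsilon^2\asymp\sigma^2H^2D$. This gives the usual lower bound of order $n^{-2\alpha/(2\alpha+1)}$. ∎

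The exponent in (b) is that of Sobolev regression in squared $L^p$ loss, including its well-known elbow [4, 11]. Here it arises although the loss is $L^2$.

For a numerical illustration, take $\gamma=0.99$, $B=4$ and $\alpha=1$, so that $p\approx24$. The on-policy exponent is $2/3$. The shift reduces it to about $0.54$ for the Sobolev kernel, and to about $0.15$ in the worst case.

**Linear features.** For a kernel of rank $D$ and bounded $\kappa$, we have $\mathcal C(\delta)\le\sqrt D$. Theorem 1 and Theorem 3(c) show that the worst-case power of $D$ in the squared error is $\max\{1,p/2-1\}$. Thus the parametric rate $D/n$ holds up to logarithms when $p<4$, and fails polynomially when $p>4$.

**Corollary 2 (One-sided coverage).** *Fix $\gamma\in[1/2,1)$ and $\iota>0$. Replace (3) by the condition $d\mu/d\nu\le1+\iota$, and measure the error in $L^2(\mu)$. For the Sobolev kernel, the minimax risk is at least $n^{-(1-1/(2\alpha))-o(1)}$. For every $e>0$, there is a kernel with $\lambda_j=j^{-2\alpha}$ and $\kappa=3$ whose minimax risk is at least $n^{-e}$ for all large $n$.*

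*Proof.* Given any $r>2$, inequality (5) supplies a $B$ with $p>r$. Apply the last statement of Theorem 3, and note that its instances satisfy $\|\cdot\|_\mu^2\ge\|\cdot\|_\nu^2/B$. ∎

## 4 Proofs

### 4.1 Proofs of Theorems 1 and 2

Fix $r\ge4$ with $\gamma\varrho_r(B)<1$. Since $\gamma\ge1/2$, inequality (5) gives $B\le4^r$. Factors of $B$ can therefore be absorbed into the constants.

Let $t$ be a multiple of $d\mu/d\nu$ with values in $[1/B,1]$. Stationarity gives
$$\mathbb P[t(X)g(X')]=\mathbb P[t(X)g(X)]\quad\text{for all bounded }g,\qquad\text{and hence}\qquad\nu P\le B\nu. \tag{10}$$
The function $t$ is used only in the analysis.

#### 4.1.1 The building blocks

The first lemma replaces the $L^2$ coercivity that is available on-policy. As in Moser's method for elliptic equations, we test the equation against a power of the error.

**Lemma 1 (Coercivity).** *For a bounded function $f$, write $u=|f(X)|$ and $u'=|f(X')|$. Then*
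$$\mathbb P_n[u^{r-1}(u-\gamma u')]\ge\frac{\mathbb P_n[u^r]}{H_r}-B\,\Big(\mathbb P_n\big[t(X)(u'^{\,r}-u^r)\big]\Big)_+.$$

By (10), the last average has mean zero for each fixed $f$. The next lemma controls such averages uniformly.

**Lemma 2 (Thresholded empirical processes).** *Let $(\zeta_i,Z_i)$ be i.i.d. with $\mathbb E\zeta^2<\infty$, and let $\mathcal G$ be an instrument ball with envelope $M$. If $c_0$ is a sufficiently large universal constant, then with probability at least $1-n^{-2}$,*
$$\big|(\mathbb P_n-\mathbb P)[\zeta u(Z)]\big|\le\omega_nM\Big\{(\mathbb P_n+\mathbb P)\big[\zeta^2\mathbf 1\{u(Z)>0\}\big]\Big\}^{1/2}$$
*for all $u=(g-y)_+$ with $g\in\mathcal G$ and $y\ge0$.*

To combine these lemmas, define a random measure $\bar\nu$ by
$$\bar\nu(g)=\nu(g)+\mathbb P_n\big[g(X)+g(X')+\sigma^{-2}\xi^2g(X)\big].$$
We say that a ball *represents $f$ at level $y$* if it contains a function $g$ with $(g-y)_+=(f-y)_+$ and $(-g-y)_+=(-f-y)_+$.

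**Lemma 3 (Basic inequality).** *With probability at least $1-7/n$, the function $V^*$ satisfies (6) and the following holds. Let $f=a(\widehat V-V^*)$, where $0<a\le1$ and $\|f\|_\infty\le\sigma^2/b$. Set $A=\bar\nu(|f|^r)^{1/r}$. Then*
$$\|f\|_{L^r(\nu)}\le A\le2\|f\|_\infty.$$
*If, for each $y\in(0,\|f\|_\infty)$, some ball in the family with envelope at most $M(y)$ represents $f$ at level $y$, then*
$$A^r\lesssim\sigma H_r\omega_n\int_0^{\|f\|_\infty}y^{r-3}M(y)\min\{1,(A/y)^{r/2}\}\,dy. \tag{11}$$

These lemmas are proved in Appendix A. We now work on the event of Lemma 3.

#### 4.1.2 Completing the proof of Theorem 1

Set $\varepsilon=R\delta$, and suppose that $\|\widehat V-V^*\|_\nu>\varepsilon$. Scale the error down to a function $f$ with $\|f\|_\nu=\varepsilon$. Since $\|f\|_{\mathbb H}\le2R$, this function belongs to the ball (7). Hence
$$\varepsilon\le\|f\|_\infty\le M\le\sigma^2/b,$$
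and Lemma 3 applies with $M(y)=M$ and $A\ge\varepsilon$.

Split the integral in (11) at $\varepsilon$. Since $r\ge4$,
$$\int_0^{M}y^{r-3}\min\{1,(A/y)^{r/2}\}\,dy\le\varepsilon^{r-2}+A^{r/2}\int_\varepsilon^My^{r/2-3}dy\le A^{r/2}M^{r/2-2}\Big(1+\log\frac M\varepsilon\Big).$$
Inequality (8) and $\varepsilon\le\sigma$ imply $M/\varepsilon=3\kappa\mathcal C(\delta)\le3\sqrt n$. Therefore
$$\varepsilon^{r/2}\le A^{r/2}\lesssim\sigma H_r\omega_nM^{r/2-1}\log n.$$
Dividing by $\varepsilon^{r/2-1}$ gives
$$R\delta\lesssim\frac{\sigma H_r(\log n)^{5/2}}{\sqrt n}\big(\kappa\mathcal C(\delta)\big)^{r/2-1}.$$
This contradicts (8) when $c$ is large enough. ∎

#### 4.1.3 Completing the proof of Theorem 2

The improvement comes from representing the higher level sets of the error in smaller instrument balls. Rescale so that $R=1$, and write $\vartheta=1/(2\alpha)$.

We use two standard facts. First, $\sum_Q|f|_{s,Q}^2\lesssim\|f\|_{\mathbb H}^2$ for any dyadic partition. Second, the rescaled Sobolev embedding on a cube of side $\eta$ reads
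$$\sup_Q|f|\le c_1\big(\eta^{-d/2}\|f\|_{L^2(Q)}+\eta^{s-d/2}|f|_{s,Q}\big). \tag{12}$$

Let $f=a(\widehat V-V^*)$, where $a\le1$ is as large as possible subject to $m:=\|f\|_\infty\le\sigma^2/b$. We may assume that $m>0$. We will show that
$$m\lesssim\tau^{1-\vartheta}\qquad\text{and}\qquad A\lesssim\tau^{1-\vartheta+2\vartheta/r}. \tag{13}$$
The first bound and the hypothesis of the theorem give $m<\sigma^2/b$. Hence $a=1$, and the theorem follows.

**An interpolation inequality.** Note that $m\lesssim1$. Choose a dyadic $\eta\asymp m^{1/(s-d/2)}$ for which the second term in (12) contributes at most $m/2$. On a cube containing a maximizer of $|f|$, Hölder's inequality then gives $m\lesssim\eta^{-d/r}\|f\|_{L^r}$. Thus
$$m^{r+2\vartheta/(1-\vartheta)}\lesssim A^r. \tag{14}$$

If $\tau>1$, then (13) follows from $A\le2m\lesssim1$. If $A<\tau\le1$, then it follows from (14). We may therefore assume that $A\ge\tau$. The hypothesis of the theorem gives $\tau^{1-\vartheta}\le\sigma\le\sqrt n\,\tau$, and so $A\ge\tau\ge n^{-\alpha}$.

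**Representing the level sets.** Fix $y\in(0,m)$, and define
$$E(y)^2=\int f^2\,\mathbf 1\{|f|>y/(2c_1)\}\,dx.$$
Markov's inequality gives
$$E(y)\lesssim A\min\{1,(A/y)^{r/2-1}\}. \tag{15}$$
Call a dyadic cube $Q$ of side $\eta$ *active* if $\sup_Q|f|>y$. For an active cube, (12) yields
$$\frac{y^2\eta^d}{4c_1^2}\le\frac12\big(\|f\|^2_{L^2(Q)}+\eta^{2s}|f|_{s,Q}^2\big).$$
The left side bounds the contribution of the set $\{|f|\le y/(2c_1)\}$ to $\|f\|^2_{L^2(Q)}$. Consequently,
$$\|f\|^2_{L^2(Q)}\le2\int_Qf^2\,\mathbf 1\{|f|>y/(2c_1)\}\,dx+\eta^{2s}|f|_{s,Q}^2. \tag{16}$$

Take the smallest $\eta$ in the family with $\eta^s\ge\min\{E(y),1\}$. Let $g=f$ on the active cubes and $g=0$ elsewhere. Summing (16), and using $E(y)\lesssim1$, shows that $g\in\mathcal G_\eta$ for a suitable $c_2(s,d)$. Thus $\mathcal G_\eta$ represents $f$ at level $y$.

Its envelope is $\lesssim\max\{E(y),2^{-ns}\}^{1-\vartheta}$. The right side of (15) is $\gtrsim A^{r/2}\ge n^{-\alpha r/2}\gtrsim2^{-ns}$. We may therefore take
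$$M(y)\asymp\big(A\min\{1,(A/y)^{r/2-1}\}\big)^{1-\vartheta}.$$

**Combining the bounds.** Let $k=r\vartheta/2-1-\vartheta$, which is non-negative because $r\ge4\alpha+2$. Up to a constant, the integral in (11) is at most
$$A^{r-1-\vartheta}+A^{r-r\vartheta/2}\int_A^{2m}y^{k-1}dy\ \lesssim\ A^{r-r\vartheta/2}m^k\log n.$$
Hence $A^{r\vartheta/2}\lesssim\tau m^k$. Combining this with (14) gives $m^{1/(1-\vartheta)}\lesssim\tau$, which is the first bound in (13). Substituting back gives
$$A^{r\vartheta/2}\lesssim\tau^{1+k(1-\vartheta)}=\tau^{(r\vartheta/2)(1-\vartheta)+\vartheta^2},$$
which is the second. ∎

### 4.2 Proof of Theorem 3

#### 4.2.1 High-level overview

In this section, $\nu$ is uniform and constants may depend on all fixed parameters.

We first build a chain $\bar P$ for which $F=\gamma\bar PF$ has an unbounded solution with tail exponent $r$. A truncation of $F$ then violates the Bellman equation only on a very small set, although its $L^2$ norm is of constant order.

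The chain $\bar P$ need not satisfy (3). However, it becomes stationary after a bounded reweighting of its *transitions*. We convert this into a reweighting of *states* by introducing labels that the statistician cannot learn.

Call a pair $(\bar P,w)$ *$B'$-balanced* if $w(x,x')\in[1/B',1]$ and the measure
$$\Gamma(dx,dx')=w(x,x')\,\nu(dx)\,\bar P(dx'\mid x)$$
has equal marginals.

#### 4.2.2 Construction of a chain with a singular solution

**Lemma 4.** *Let $2<r<p$, and let $O\subset\mathbb T^d$ be a ball about the origin of radius less than $1/2$. There is a $B'$-balanced pair $(\bar P,w)$, with $B'<B$ and $w(x,\cdot)=1$ for $x\notin O$, with the following property. For all large $T$, there is a smooth function $F_T\ge0$ such that*
$$\|F_T\|_\infty\le2T,\qquad\int F_T\,d\nu\asymp\|F_T\|_\nu\asymp1,\qquad\|F_T-\gamma\bar PF_T\|_\nu^2\lesssim T^{2-r},$$
*and $\|F_T\|_{H^s}\lesssim T^{1+r(s/d-1/2)}$ for each $s>d/2$.*

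*Proof.* **Step sizes.** Since $\gamma\varrho_r(B)>1$, there are $B'\in(1,B)$ and $q\in(0,1)$ such that the variable $W$, equal to $B'$ with probability $q$ and to $1$ otherwise, satisfies $\gamma(\mathbb EW^{r'})^{1/r'}\ge\mathbb EW$.

Set $U=W^{1/(r-1)}/(\mathbb EW^{r'})^{1/r}$. Then $\mathbb EU^r=1$ and $\mathbb E[W(\gamma U-1)]\ge0$. Write the two values of $U$ as $e^{a_+}>1>e^{-a_-}$. These two relations become
$$\frac q{1-q}=\frac{1-e^{-ra_-}}{e^{ra_+}-1},\qquad B'q\,(\gamma e^{a_+}-1)\ge(1-q)(1-\gamma e^{-a_-})>0. \tag{17}$$

**A chain on the line.** Choose a smooth $\psi>0$ such that $\psi(v)=v^{-2}$ for $v\le-1$, $\psi(v)=e^{-rv}$ for $v\ge0$, and $e^{rv}\psi(v)$ is non-decreasing. Define
$$G_+(\ell)=\int_{\ell-a_-}^{\ell}\psi,\qquad G_-(\ell)=\int_{\ell-a_--a_+}^{\ell-a_-}\psi,$$
$$G_0=\frac{B'(\gamma e^{a_+}-1)G_+-(1-\gamma e^{-a_-})G_-}{1-\gamma}.$$
Monotonicity of $e^{rv}\psi(v)$ and the equality in (17) give $G_+/G_-\ge q/(1-q)$. The inequality in (17) then gives $G_0\ge0$.

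Let $G=B'G_++G_-+G_0$. From level $\ell$, the chain moves to $\ell+a_+$, $\ell-a_-$ or $\ell$, with probabilities $B'G_+/G$, $G_-/G$ and $G_0/G$. By the definition of $G_0$, the next level $\ell'$ satisfies
$$\gamma\,\mathbb E[e^{\ell'}\mid\ell]=e^\ell. \tag{18}$$

Give upward moves weight $1/B'$, and all other moves weight one. If the initial level has density $G$, the weighted law of $(\ell,\ell')$ has equal marginals, because
$$G_+(\ell)+G_-(\ell)=\int_{\ell-a_--a_+}^{\ell}\psi=G_+(\ell-a_+)+G_-(\ell+a_-).$$

**Transfer to the torus.** Multiply $\psi$ by a constant so that $\int G=\nu(O)$. For $x\in O\setminus\{0\}$, define $\ell(x)$ by
$$\int_{\ell(x)}^\infty G=\nu\{z:|z|\le|x|\}.$$
Under $\nu$ restricted to $O$, the level has density $G$ and is independent of the direction $x/|x|$. Let $\bar P$ update the level and preserve the direction. At all other points, let it stay in place with weight one. This pair is $B'$-balanced.

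Set $F=e^{\ell}$ on $O\setminus\{0\}$ and $F=0$ outside $O$. By (18), we have $F=\gamma\bar PF$. For large $\ell$, the function $G$ is a multiple of $e^{-r\ell}$, so $F$ is a multiple of $|x|^{-d/r}$ near the origin.

As $\ell\to-\infty$, we have $G(\ell)\asymp\ell^{-2}$, and the derivatives of $G$ are bounded. Near the boundary of $O$, every derivative of $F$ is therefore bounded by $e^\ell$ times a polynomial in $|\ell|$. Hence $F$ is smooth on $\mathbb T^d\setminus\{0\}$.

**Truncation.** Let $\chi$ be smooth and non-decreasing, with $\chi(v)=v$ for $v\le1$, $\chi(v)\le v$ everywhere, and $\chi$ constant on $[2,\infty)$. Put $F_T=T\chi(F/T)$, extended continuously to the origin.

The first two claims hold because $F\in L^2$ when $r>2$. The residual $F_T-\gamma\bar PF_T$ is bounded by $2T$ in absolute value. It vanishes outside the set $\{F>Te^{-a_+}\}$, which has measure $O(T^{-r})$. This proves the third claim.

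Finally, let $h=T^{-r/d}$. The derivatives of $F_T$ of order $j$ are $O(\max\{|x|,h\}^{-d/r-j})$. Use a smooth partition of unity on dyadic annuli. The piece at radius $\rho\ge h$ has $H^s$ norm $O(\rho^{-d/r+d/2-s})$, by scaling for integer $s$ and by interpolation otherwise. Summing over $\rho$ gives $O(h^{-d/r+d/2-s})$, as claimed. ∎

#### 4.2.3 Hiding the density ratio

**Lemma 5.** *Let $(\bar P,w)$ be $B'$-balanced with $B'<B$, and fix $z_+\in(1,B/B')$. There is a constant $c>0$ with the following property. Suppose that*
$$\|f\|_\infty\le c\sigma\qquad\text{and}\qquad n\|f-\gamma\bar Pf\|_\nu^2\le\sigma^2/32. \tag{19}$$
*Then there are two priors on MRPs satisfying (2) and (3), with $V^*=0$ and $V^*=f$ respectively, whose data distributions are within total variation distance $1/2$. All these MRPs satisfy $d\mu/d\nu\le z_+/\Gamma(\mathbb T^d\times\mathbb T^d)$.*

The proof is in Appendix B. If also $\|f\|_{\mathbb H}\le R$, Le Cam's two-point argument gives
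$$\mathfrak R_n\ge\|f\|_\nu^2/16.$$
It also gives the lower bound $(\int f\,d\nu)^2/16$ for estimating $\int V^*d\nu$.

In Lemma 4, the total mass of $\Gamma$ is at least $1-\nu(O)$. Choosing $O$ small and $z_+$ close to one therefore ensures that $d\mu/d\nu\le1+\iota$. It remains to choose $f$ in each part of the theorem.

#### 4.2.4 Choice of kernels and alternatives

**Part (a).** Take $T=n^{1/(2\alpha r)}$ and $f=\varepsilon F_T$, where $\varepsilon=c\,T^{-1-r(\alpha-1/2)}$. For small $c$, Lemma 4 gives $\|f\|_{H^s}\le R$. It also gives
$$n\|f-\gamma\bar Pf\|_\nu^2\lesssim c^2nT^{-2\alpha r}=c^2,\qquad\|f\|_\infty\le2c\,T^{-r(\alpha-1/2)}.$$
Thus (19) holds. Both $\|f\|_\nu^2$ and $(\int f\,d\nu)^2$ are of order $\varepsilon^2$, which is the claimed rate.

**A block of bounded eigenfunctions.** On $\mathbb T^2$, let the one-dimensional chain of Lemma 4 act on $x_1$ and leave $x_2$ unchanged. As in [6], we build kernels from Walsh functions, which are orthonormal and take values in $\{-1,1\}$.

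Take distinct Walsh functions $\psi_0,\psi_1,\dots,\psi_D$ of $x_2$. With $T=c\sqrt D$, set
$$g(x)=\frac{F_T(x_1)\,\psi_0(x_2)}{\|F_T\|_\nu}.$$
For a small constant $c$ and all large $D$, Lemma 4 gives
$$\|g\|_\nu=1,\qquad\|g\|_\infty\le\sqrt D,\qquad\|g-\gamma\bar Pg\|_\nu^2\lesssim D^{1-r/2}. \tag{20}$$
Define
$$\bar\psi=D^{-1/2}\sum_{j=1}^D\psi_j,\qquad\phi_j=\psi_j+D^{-1/2}(g-\bar\psi)\quad(1\le j\le D).$$
Since $g$ is orthogonal to $\psi_1,\dots,\psi_D$, the $\phi_j$ are orthonormal. They satisfy $\|\phi_j\|_\infty\le3$ and $g=D^{-1/2}\sum_j\phi_j$.

**Part (c).** Give these $D$ functions unit eigenvalues, so that $\|g\|_{\mathbb H}=1$. Take $f=\varepsilon g$ with $\varepsilon^2=cD^{r/2-1}/n$. If $n\ge D^{r/2}$, then $\varepsilon^2D\le c$. For small $c$, the bounds (20) imply both (19) and $\|f\|_{\mathbb H}\le R$.

**Part (b).** Apply the block construction to each index set $\{D,\dots,2D-1\}$, where $D$ is a large power of two. Use disjoint collections of Walsh functions for different blocks, and use unmodified Walsh functions for the finitely many initial indices. The resulting system is orthonormal. Assign it the eigenvalues $j^{-2\alpha}$.

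The function $g$ in the block of size $D$ has $\|g\|_{\mathbb H}\le(2D)^\alpha$. Take $f=R(2D)^{-\alpha}g$, where $D$ is the smallest power of two with $D^{2\alpha+r/2-1}\ge Cn$. For a large constant $C$ and all large $n$, the bounds (20) imply (19). Finally,
$$\|f\|_\nu^2\asymp n^{-2\alpha/(2\alpha+r/2-1)}.\qquad∎$$

## 5 Discussion

An unknown bounded density ratio leaves the exponent of kernel policy evaluation unchanged up to a sharp threshold. Beyond the threshold, the rate depends on how thin the high level sets of functions in the RKHS can be, which the eigenvalues do not record. Since a known ratio would reduce the problem to the on-policy case, the entire loss in the exponent is due to not knowing it.

Several questions remain open.

- **Computation.** Our estimator is defined by infinitely many constraints, and we do not give a polynomial-time implementation.
- **Finer dependence on the parameters.** At and beyond the thresholds, the bounds match only up to factors $n^{o(1)}$, and we have not optimized their dependence on $\gamma$ and $B$.
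- **Weaker assumptions.** Unlike [6], we assume that $\nu$ is known and that $V^*\in\mathbb H$, and we bound the conditional variance of the residual. Our lower bounds also use noisy rewards.
- **Individual kernels.** We determine the worst case and the Sobolev case. We do not have a formula for the minimax rate of every individual kernel.

## Appendix A: Technical results for Theorems 1 and 2

### A.1 Proof of Lemma 1

Write $t=t(X)$, $v=\mathbb P_n[tu^r]$ and $v'=\mathbb P_n[tu'^{\,r}]$. The claim is immediate if $v=0$.

Otherwise, apply (4) to $W=1/t$ under the probability measure $tu^r\,d\mathbb P_n/v$. This gives
$$\mathbb P_n[t^{-1/(r-1)}u^r]^{1/r'}\le\varrho_r(B)\,\mathbb P_n[u^r]\,v^{-1/r}.$$
By Hölder's inequality,
$$\mathbb P_n[u^{r-1}u']\le\mathbb P_n[t^{-1/(r-1)}u^r]^{1/r'}(v')^{1/r}\le\varrho_r(B)\,\mathbb P_n[u^r]\,(v'/v)^{1/r}.$$
The lemma follows from the three bounds $(v'/v)^{1/r}\le1+(v'-v)_+/v$, $\ \mathbb P_n[u^r]\le Bv$ and $\gamma\varrho_r(B)\le1$. ∎

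### A.2 Proof of Lemma 2

The proof combines self-normalized symmetrization [13] with chaining in the sup-norm, in the spirit of [16].

**Symmetrization.** Write $v_u=\zeta^2\mathbf 1\{u(Z)>0\}$, and let $\mathbb P_n'$ be the empirical measure of an independent sample. Suppose that some $u$ violates the claimed bound. Since $0\le u\le M$, the inequalities of Chebyshev and Markov show that, with conditional probability at least $1/2$,
$$|(\mathbb P_n'-\mathbb P)[\zeta u]|\le2M\sqrt{\mathbb Pv_u/n}\qquad\text{and}\qquad\mathbb P_n'v_u\le4\mathbb Pv_u.$$
For $c_0\ge4$, these bounds imply
$$|(\mathbb P_n-\mathbb P_n')[\zeta u]|>\tfrac14\omega_nM\sqrt{(\mathbb P_n+\mathbb P_n')v_u}. \tag{21}$$
It suffices to show that (21) holds for some $u$ with probability at most $1/(2n^2)$.

The right side of (21) is unchanged by swapping corresponding observations of the two samples. We may therefore insert independent Rademacher signs on the left side and condition on all $2n$ observations.

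**Covering.** The dual Sudakov inequality [12] states that the Euclidean unit ball has a $\delta$-cover in a seminorm $\|\cdot\|$ of log-cardinality $O((\mathbb E\|\mathbf g\|/\delta)^2)$, where $\mathbf g$ is standard Gaussian. Apply it to the maximum of $|\langle\theta,\Phi(\cdot)\rangle|$ over the $2n$ points, and discretize $y\in[0,M]$. For $\delta\le M$, the functions $u$ then have a sup-norm $\delta$-cover on these points of log-cardinality $O((M/\delta)^2\log n)$.

**Chaining from below.** Let $\delta_k=2^{-k}M$ for $0\le k\le K=\lceil\log_2n\rceil$. Set $u_0=0$. For $k\ge1$, take an element $\tilde u_k$ of the $\delta_k$-cover that approximates $u$, and set $u_k=(\tilde u_k-\delta_k)_+$. On the sample points,
$$0\le u_k\le u\le u_k+2\delta_k,\qquad\text{and so}\qquad|u_k-u_{k-1}|\le4\delta_k\mathbf 1\{u>0\}.$$

The set of possible $k$-th increments has log-cardinality $O((M/\delta_k)^2\log n)$. Apply Hoeffding's inequality to each increment, with its own sum of squares, and take a union bound. With probability at least $1-1/(2n^2)$, for all $u$ and $k$, the $k$-th increment contributes at most a constant times
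$$\delta_k\sqrt{(\mathbb P_n+\mathbb P_n')v_u}\;\cdot\;\frac M{\delta_k}\sqrt{\frac{\log n}n}.$$
By the Cauchy–Schwarz inequality, the remainder $u-u_K$ contributes at most $2\delta_K\sqrt{2(\mathbb P_n+\mathbb P_n')v_u}$. Summing over $k$ rules out (21) when $c_0$ is large. ∎

### A.3 Proof of Lemma 3

Apply Lemma 2 to each ball in the family, with each of the six choices
$$(\zeta,Z)=(\xi,X),\quad(1,X),\quad(1,X'),\quad(t(X),X),\quad(t(X),X'),\quad(\xi^2/\sigma^2,X).$$
All these bounds hold with probability at least $1-6/n$. The Chernoff bound gives $\mathbb P_n\xi^2\le2\sigma^2$ with probability at least $1-e^{-n\sigma^2/(3b^2)}\ge1-1/n$. We work on the intersection of these events.

The measure $\bar\nu$ then has mass at most $5$, which gives the stated bounds on $A$. Since $\mathbb E[\xi\mid X]=0$, the first choice of $(\zeta,Z)$ shows that $V^*$ satisfies (6). Hence so does $\widehat V$.

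Define
$$I=\omega_n\int_0^{\|f\|_\infty}y^{r-3}M(y)\,\bar\nu(|f|>y)^{1/2}\,dy.$$
We use the identities
$$\operatorname{sgn}(f)|f|^{r-1}=(r-1)(r-2)\int_0^\infty y^{r-3}\big[(f-y)_+-(-f-y)_+\big]dy, \tag{22}$$
$$|f|^r=r(r-1)\int_0^\infty y^{r-2}\big[(f-y)_++(-f-y)_+\big]dy. \tag{23}$$

**The residual.** We have $f(X)-\gamma f(X')=a(\Delta_{\widehat V}-\Delta_{V^*})$ and $\Delta_{V^*}=-\xi$. In particular,
$$|a\Delta_{\widehat V}|\le|\xi|+2\|f\|_\infty\le|\xi|+2\sigma.$$
Apply (6) to both $\widehat V$ and $V^*$ with $u=(\pm f-y)_+$, multiply by $a$, and integrate using (22). This yields
$$\mathbb P_n\big[\operatorname{sgn}(f(X))|f(X)|^{r-1}(f(X)-\gamma f(X'))\big]\lesssim\sigma I. \tag{24}$$

**The moments.** For each of the other five choices of $(\zeta,Z)$, conditions (2) and (10) give
$$(\mathbb P_n+\mathbb P)\big[\zeta^2\mathbf 1\{|f(Z)|>y\}\big]\lesssim(b/\sigma)^2\,\bar\nu(|f|>y).$$
Integrating the bound of Lemma 2 using (23), we obtain
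$$\big|(\mathbb P_n-\mathbb P)[\zeta|f(Z)|^r]\big|\lesssim(b/\sigma)\|f\|_\infty I\le\sigma I. \tag{25}$$
Together with (2) and (10), the bounds (25) imply
$$\big|\mathbb P_n[t(X)(|f(X')|^r-|f(X)|^r)]\big|\lesssim\sigma I\qquad\text{and}\qquad A^r\lesssim\mathbb P_n|f(X)|^r+\sigma I.$$

**Conclusion.** The left side of (24) is at least the left side in Lemma 1. That lemma therefore gives $\mathbb P_n|f(X)|^r\lesssim H_r\sigma I$, and hence $A^r\lesssim H_r\sigma I$. Finally, $\bar\nu(|f|>y)\le\min\{5,(A/y)^r\}$, which proves (11). ∎

## Appendix B: Proof of Lemma 5

We describe the prior for $V^*=f$. The prior for $V^*=0$ is the same construction with $f$ replaced by zero.

**A model without labels.** Partition the torus into cells of side $1/N$, and let $\bar f(C)$ be the average of $f$ over the cell $C$. Define
$$P_N(C,C')=\frac{(\nu\otimes\bar P)(C\times C')}{\nu(C)},\qquad w_N(C,C')=\frac{\Gamma(C\times C')}{(\nu\otimes\bar P)(C\times C')}\in[1/B',1],$$
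with $w_N=1$ when its denominator vanishes.

Given $X=x\in C$, draw $C'$ from $P_N(C,\cdot)$, and draw $X'$ uniformly from $C'$. Independently, draw $Y\in\{\pm\sigma/2\}$ with mean
$$e_N(x)=f(x)-\gamma\sum_{C'}P_N(C,C')\bar f(C').$$
For small $c$, we have $|e_N|\le\sigma/4$.

Balance implies $\nu\bar P\le B'\nu$, so $\bar P$ is bounded on $L^2(\nu)$. It follows that $e_N\to f-\gamma\bar Pf$ in $L^2(\nu)$ as $N\to\infty$.

The models for $f$ and for zero differ only in their reward means. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, the divergence between their $n$-fold products is at most
$$4n\|e_N\|_\nu^2/\sigma^2\le1/8+o(1).$$
By Pinsker's inequality, we can fix $N$ so that their total variation distance is at most $1/3$.

**Adding a label.** Put $z_-=z_+/B$, so that $z_-<1/B'$ and $z_+>1$. Let $\bar\xi=Y+\gamma\bar f(C')-f(x)$, which has mean zero given $x$. Introduce a label $L\in\{z_-,z_+\}$ with
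$$\mathbb E[L\mid x,C',Y]=w_N(C,C')-\frac{\mathbb E[w_N(C,C')\bar\xi\mid x]}{\operatorname{Var}(Y\mid x)}\,\big(Y-e_N(x)\big).$$
Since $Y$ and $C'$ are independent given $x$, the second term is $O(\|f\|_\infty/\sigma)$. For small $c$, the right side therefore stays in a compact subinterval of $(z_-,z_+)$, and the label is well defined. It has two properties.

1. We have $\mathbb E[L\mid x,C']=w_N(C,C')$. Hence the law of $(L,C')$ given $x$ depends only on the cell $C$.
2. We have $\mathbb E[L\bar\xi\mid x]=0=\mathbb E[\bar\xi\mid x]$. Since $L$ takes two values, it follows that $\mathbb E[\bar\xi\mid x,L]=0$.

**Making the label part of the state.** Divide each cell $C$ into congruent subcubes of side $h$. In each subcube, assign the label $z_+$ to a slab of relative volume $\Pr(L=z_+\mid C)$, and assign $z_-$ to the remainder. Shift the slabs cyclically within their subcubes, uniformly and independently. This defines a random function $z(x)$. At each point it has the law of $L$, and its values in different subcubes are independent.

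For each realization of $z$, define an MRP as follows. At state $x$, draw $(C',Y)$ from their conditional law given $x$ and $L=z(x)$. Then draw $X'$ from $C'$ with density proportional to $z$.

The measure $z\,d\nu$ is stationary. Indeed, by property 1 and balance, the mass that it sends to $C'$ is
$$\sum_C\nu(C)P_N(C,C')w_N(C,C')=\Gamma(\mathbb T^d\times C')=\Gamma(C'\times\mathbb T^d)=\int_{C'}z\,d\nu,$$
and this mass is distributed within $C'$ in proportion to $z$. Since $z_+/z_-=B$, condition (3) holds. The stated upper bound on $d\mu/d\nu$ follows by normalizing.

**The Bellman equation.** As $h\to0$, the $z$-weighted average of $f$ on each cell converges to $\bar f$, uniformly over realizations of $z$. To see this, note that $z$ has the same average on every subcube of a cell, and that the subcube averages of $f$ converge to $f$ in $L^1$.

By property 2, the Bellman equation for $f$ therefore holds up to a uniform $o(1)$ error. The conditional probabilities of the two reward values are bounded away from zero. We change them by $o(1)$, leaving the transitions unchanged, so that the equation holds exactly. Then $V^*=f$ and $|\xi|\le\sigma/2+2\|f\|_\infty\le\sigma$, which verifies (2). This correction changes the law of the data by $o(1)$ in total variation.

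**The mixture.** Consider the likelihood before this correction. When the $2n$ observed states lie in distinct subcubes, its average over $z$ factorizes and equals the likelihood of the model without labels. Under that model, for fixed $n$ and $N$, the probability that two observed states share a subcube tends to zero as $h\to0$.

Each mixture thus converges in total variation to the corresponding model without labels. For small enough $h$, the two mixtures are within distance $1/2$. ∎

## References

[1] P. Amortila, A. Huang, A. Krishnamurthy and N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

[2] P. Amortila, N. Jiang and T. Xie. A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.

[3] X. Chen and Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169, 2022.

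[4] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Annals of Statistics*, 24, 1996.

[5] Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.

[6] Y. Duan, M. Wang and M. J. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002, 2021.

[7] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

[8] Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

[9] J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.

[10] C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51, 2023.

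[11] A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. Springer, 2000.

[12] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, 97, 1986.

[13] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31, 2003.

[14] J. C. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *Journal of Machine Learning Research*, 24, 2023.

[15] W. Specht. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 74, 1960.

[16] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[17] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

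[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.

[20] L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[21] R. Wang, D. P. Foster and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

[22] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
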